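\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bO}{\bm{O}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bGam}{\bm{\Gamma}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\ba}{\bm{a}}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eigmin}{\operatorname{eig}_{\min}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
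\title{Safe Triplet Screening with Certified Loss Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We sharpen the bounds used in \emph{safe triplet screening} for metric learning.
The spheres of Yoshida, Takeuchi and Karasuyama, like the later RYU ball, draw all their curvature from the regularization parameter $\lambda$.
We derive a safe region that lies inside all of them and is valid even at $\lambda=0$.
For the smoothed hinge loss, it replaces $\lambda$ by $\lambda+\kappa$ near the optimum, where $\kappa$ is a curvature of the loss certified in one pass over the triplets with $d\times d$ matrices only.
For $n$ random instances from overlapping classes in $\RR^d$, we prove $\kappa=\Omega(n^3)$ as soon as $n\ge Cd$, although the metric has about $d^2/2$ parameters.
The radius of the regularization path bound then shrinks by a factor of order $n^3/\lambda$ and, for fixed smoothing, is within a dimension-free constant of the true displacement of the solution.
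For Gaussian classes and $\lambda\le n^2$, the number of removable triplets that are missed falls from $\Omega(n^3)$ to $\tilde O(dn^2)$.
A version with a larger power of $d$ holds for the hinge loss.
\end{abstract}

\section{Introduction}

\emph{Distance metric learning} fits a Mahalanobis distance
\[
 d_{\bM}(\bx_i,\bx_j)=\sqrt{(\bx_i-\bx_j)^\top\bM(\bx_i-\bx_j)},\qquad \bM\succeq\bO,
\]
to $n$ labeled instances in $\RR^d$.
In the \emph{triplet} formulation \cite{lmnn}, an anchor $\bx_i$ should be closer to a member $\bx_j$ of its class than to a nonmember $\bx_l$, and there are up to order $n^3$ such requirements.
Yoshida, Takeuchi and Karasuyama \cite{ytk} showed that many of them can be discarded without changing the learned metric.
Their central results are six spheres that contain the optimum $\bM^\star$.
For example, if $\bM_0$ is optimal for the regularization parameter $\lambda_0$, their regularization path bound for $\lambda$ has radius
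\begin{equation}\label{eq:rpb}
 \frac{|\lambda_0-\lambda|}{2\lambda}\nF{\bM_0}.
\end{equation}
They note that such radii diverge as $\lambda\to0$, and they observe lower screening rates for small $\lambda$.

Safe screening began with the LASSO \cite{ghaoui} and was carried over to the samples of an SVM \cite{ogawa,wang,shibagaki}.
The standard region is the duality gap sphere \cite{ndiaye}, which is still the basis of recent sample screening rules \cite{nguyen}.
The strongest general sphere we know is the RYU ball of Tran et al.\ \cite{ryu}.
For metric learning with Frobenius regularization, it again uses $\lambda$ as the modulus of strong convexity, and on the path it gives \eqref{eq:rpb}.
Two other approaches are related to ours.
Dantas et al.\ \cite{dantas} replace a global modulus by a local one, for the dual of a sparse regression problem.
Mialon et al.\ \cite{mialon} avoid strong convexity by running the ellipsoid method from a given enclosing ball; its guarantee takes $O(p^2\log(1/\epsilon))$ passes for $p$ unknowns, and here $p$ is of order $d^2$.

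A single triplet gives curvature in at most one direction, so a local modulus can only come from many triplets together.
Computing it directly is an eigenvalue problem of order $d^2$.
We avoid that problem by observing that, for fixed $j$ and $l$, the margin of $(i,j,l)$ is an \emph{affine} function of the anchor.
Our contributions are the following:
\begin{itemize}
 \item A safe region for every dataset, both losses and every $\lambda\ge0$, contained in the six spheres of \cite{ytk} and in the RYU ball (Theorems~\ref{thm:CB} and~\ref{thm:relation}). It turns the denominator of \eqref{eq:rpb} into $2(\lambda+\kappa)$ whenever the resulting radius passes an explicit test.
 \item A one-pass certificate for $\kappa$, with a deterministic lower bound (Theorems~\ref{thm:cert} and~\ref{thm:det}).
 \item Screening ranges for the regularization path that can reach $\lambda=0$ (Theorem~\ref{thm:range}).
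 \item For random data with $n\ge Cd$, a proof that $\kappa=\Omega(n^3)$, that the new radius has the best possible order, and that polynomially fewer removable triplets can be missed than with the earlier spheres (Theorems~\ref{thm:kappa}--\ref{thm:hinge}).
\end{itemize}
Safety never depends on a probabilistic assumption; randomness is used only to measure the gain.
That analysis follows the small-ball approach of Koltchinskii and Mendelson \cite{km}.
Jain, Mason and Nowak \cite{jmn} proved a restricted isometry property for the set of \emph{all} triplets.
We need a lower bound for the thin, solution-dependent subset at the bend of the loss, and we need it to be checkable.

\subsection*{Notation}
Matrix variables are symmetric, with $\ip{\bm A}{\bm B}=\mathrm{tr}(\bm A\bm B)$ and Frobenius norm $\nF{\cdot}$.
The decomposition into positive and negative semi-definite parts is $\bm A=\bm A_++\bm A_-$, and $\eigmin$ is the smallest eigenvalue.
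A \emph{slab} of width $\tau$ is a set $\{\bx\mid \bu^\top\bx\in J\}$, where $\|\bu\|=1$ and $J$ is a closed interval of length $\tau$.
The symbol $\tilde O$ hides powers of $\log n$.

\section{Distance Metric Learning}

We recall the problem of \cite{ytk} and its optimality conditions.

\subsection{Primal Problem}
The data are $(\bx_i,y_i)$, $i=1,\dots,n$.
Let $\cT$ be a set of triplets $t=(i,j,l)$ with $i\ne j$ and $y_i=y_j\ne y_l$. Put
\[
 \bH_t=(\bx_i-\bx_l)(\bx_i-\bx_l)^\top-(\bx_i-\bx_j)(\bx_i-\bx_j)^\top,\qquad
 m_t(\bX)=\ip{\bH_t}{\bX},\qquad h=\max_t\nF{\bH_t}.
\]
We call $m_t$ the \emph{margin} and assume $h>0$.
For $\gamma\in[0,1]$, the function
\begin{equation}\label{eq:loss}
 \ell(x)=\max_{0\le a\le1}\Bigl\{a(1-x)-\frac\gamma2a^2\Bigr\}
\end{equation}
is the hinge loss if $\gamma=0$ and the smoothed hinge loss otherwise.
The problem is
\[
 \min_{\bX\succeq\bO}\ P_\lambda(\bX)\coloneqq\sum_{t\in\cT}\ell(m_t(\bX))+\frac\lambda2\nF{\bX}^2 .
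\]
We allow $\lambda=0$, and $\bM^\star$ stands for any minimizer.

\subsection{Dual Problem}
For $\lambda>0$, the dual maximizes
\[
 D_\lambda(\bal,\bGam)=\sum_t\Bigl(\alpha_t-\frac\gamma2\alpha_t^2\Bigr)-\frac\lambda2\nF{\bM_\lambda(\bal,\bGam)}^2,
 \qquad \bM_\lambda(\bal,\bGam)=\frac1\lambda\Bigl(\sum_t\alpha_t\bH_t+\bGam\Bigr),
\]
over $\bal\in[0,1]^{\cT}$ and $\bGam\succeq\bO$.
Optimal solutions satisfy \cite[Appendix A]{ytk}
\begin{equation}\label{eq:kkt}
 -\alpha_t^\star\in\partial\ell(m_t(\bM^\star)),\qquad
 \bM^\star=\bM_\lambda(\bal^\star,\bGam^\star),\qquad \ip{\bM^\star}{\bGam^\star}=0 .
\end{equation}
The \emph{removable} triplets are those in
\[
 \cL^\star=\{t\mid m_t(\bM^\star)<1-\gamma\}\quad\text{or}\quad \cR^\star=\{t\mid m_t(\bM^\star)>1\}.
\]
Their dual variables are $1$ and $0$, respectively.

\section{Safe Triplet Screening}

As in \cite{ytk}, screening first encloses $\bM^\star$ in a region built from a \emph{reference solution}, and then tests the triplets against that region.
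We keep the test and change the region.

\subsection{Screening Rule}
If a region contains $\bM^\star$ and $m_t<1-\gamma$ on all of it, then $t\in\cL^\star$.
If $m_t>1$ on all of it, then $t\in\cR^\star$.
For a sphere with center $\bQ$ and radius $r$, this is the \emph{sphere rule}
\begin{equation}\label{eq:rule}
 m_t(\bQ)+r\nF{\bH_t}<1-\gamma\ \Rightarrow\ t\in\cL^\star,\qquad
 m_t(\bQ)-r\nF{\bH_t}>1\ \Rightarrow\ t\in\cR^\star .
\end{equation}

\subsection{Curvature Certificate}
Let $\cW\subseteq\cT$. For each unordered pair $\{j,l\}$ with $y_j\ne y_l$, define
\[
 I_{jl}=\{i\mid (i,j,l)\in\cW\text{ or }(i,l,j)\in\cW\},\qquad
 \sigma_{jl}=\eigmin\sum_{i\in I_{jl}}(\bx_i-\bar\bx_{jl})(\bx_i-\bar\bx_{jl})^\top ,
\]
where $\bar\bx_{jl}$ is the mean of these anchors, and $\sigma_{jl}=0$ if there are none.
With $\bv_{jl}=\bx_j-\bx_l$, let
\[
 s(\cW)=4\,\eigmin\sum_{\{j,l\}}\sigma_{jl}\,\bv_{jl}\bv_{jl}^\top .
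\]

\begin{theorem}[Certificate]\label{thm:cert}
 Every symmetric $\bD$ satisfies $\sum_{t\in\cW}m_t(\bD)^2\ge s(\cW)\nF{\bD}^2$.
\end{theorem}
\begin{proof}
 We have $\bH_{(i,l,j)}=-\bH_{(i,j,l)}$ and
 \begin{equation}\label{eq:affine}
  m_{(i,j,l)}(\bD)=2\,\bx_i^\top\bD\bv_{jl}+\bx_l^\top\bD\bx_l-\bx_j^\top\bD\bx_j .
 \end{equation}
 Centering a list of numbers does not increase its sum of squares.
 So the triplets belonging to $\{j,l\}$ contribute at least
 $4\sum_{i\in I_{jl}}((\bx_i-\bar\bx_{jl})^\top\bD\bv_{jl})^2\ge4\sigma_{jl}\|\bD\bv_{jl}\|^2$.
 The sum of these terms is $4\ip{\sum\sigma_{jl}\bv_{jl}\bv_{jl}^\top}{\bD^2}\ge s(\cW)\,\mathrm{tr}(\bD^2)$.
\end{proof}

The certificate is large for every dense set of triplets, provided the instances do not concentrate near a hyperplane.

\begin{theorem}[Deterministic lower bound]\label{thm:det}
 If $|\cW|\ge pn^3$ and every slab of width $2\eta$ contains at most $pn/2$ instances, then $s(\cW)\ge p^2\eta^4n^3/2$.
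\end{theorem}
\begin{proof}
 There are at most $n^2/2$ pairs, each with at most $n$ anchors, so at least $pn^2/2$ pairs have $|I_{jl}|\ge pn$.
 For such a pair and any direction, at least $pn/2$ anchors deviate from their mean by more than $\eta$.
 Hence $\sigma_{jl}\ge pn\eta^2/2$.
 For a unit vector $\bu$, at most $pn^2/4$ unordered pairs have $|\bu^\top\bv_{jl}|\le\eta$.
 Thus $4\sum\sigma_{jl}(\bu^\top\bv_{jl})^2\ge4\cdot\frac{pn^2}4\cdot\frac{pn\eta^2}2\cdot\eta^2$.
\end{proof}

\subsection{Sphere Bound}
We derive one region, compare it with the earlier ones, and then extract three spheres from it.

\subsubsection{Curvature Bound (CB)}
A reference solution is any pair $\bM\succeq\bO$, $\bal\in[0,1]^{\cT}$. Define
\[
 F_t(x)=\ell(x)-\alpha_t(1-x)+\frac\gamma2\alpha_t^2,\qquad
 E=\sum_tF_t(m_t(\bM)),\qquad
 \bG=\lambda\bM-\sum_t\alpha_t\bH_t .
\]
By \eqref{eq:loss}, $F_t\ge0$.
If $-\alpha_t\in\partial\ell(m_t(\bM))$ for all $t$, then $E=0$ and $\bG$ is a subgradient of $P_\lambda$ at $\bM$.
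The \emph{core} of the reference is $\cW=\{t\mid\frac14\le\alpha_t\le\frac34\}$. Write $s=s(\cW)$ and
\[
 \varphi(\rho)=\frac{s\rho^2}{\max\{4\gamma,\,8h\rho\}}\quad(\rho>0),\qquad\varphi(0)=0 .
\]
Our main bound is the following.

\begin{theorem}[CB]\label{thm:CB}
 For every dataset, every $\lambda\ge0$, every $\gamma\in[0,1]$ and every reference solution, $\bM^\star$ belongs to
 \[
  \cB=\Bigl\{\bX\succeq\bO\ \Big|\ \lambda\nF{\bX-\bM}^2+\ip{\bG}{\bX-\bM}
  +\max\bigl\{\varphi(\nF{\bX-\bM})-E,\,0\bigr\}\le E\Bigr\}.
 \]
\end{theorem}
\begin{proof}
 Let $\bD=\bM^\star-\bM$, $\rho=\nF{\bD}$ and $E^\star=\sum_tF_t(m_t(\bM^\star))\ge0$. We may assume $\rho>0$.
 By definition,
 $P_\lambda(\bM^\star)-P_\lambda(\bM)=E^\star-E+\ip{\bG}{\bD}+\frac\lambda2\rho^2$.
 Optimality and $\lambda$-strong convexity bound the left side by $-\frac\lambda2\rho^2$. Hence
 \[
  \lambda\rho^2+\ip{\bG}{\bD}+E^\star\le E ,
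 \]
 and it remains to prove $E^\star+E\ge\varphi(\rho)$.
 Let $t\in\cW$ and $|b|\le\frac14$.
 Using $a=\alpha_t+b$ at $x$ and $a=\alpha_t-b$ at $x'$ in \eqref{eq:loss} gives
 \[
  F_t(x)+F_t(x')\ge b(x'-x)-\gamma b^2 .
 \]
 Take $x=m_t(\bM)$, $x'=m_t(\bM^\star)$ and $b=m_t(\bD)/N$, where $N=\max\{2\gamma,4h\rho\}$.
 Then $|b|\le\frac14$, and the right side is at least $m_t(\bD)^2/(2N)$.
 Sum over $\cW$ and apply Theorem~\ref{thm:cert}.
\end{proof}

Let $\cB_{\rm lin}\supseteq\cB$ be the set obtained by deleting the maximum from the definition of $\cB$.
The next theorem shows that the earlier spheres are all relaxations of $\cB_{\rm lin}$.

\begin{theorem}[Relationship Between CB and Earlier Bounds]\label{thm:relation}
 Let $\lambda>0$. The set $\cB_{\rm lin}$ is contained in each of the spheres GB, PGB, DGB, CDGB, RPB and RRPB of \cite{ytk} and in the RYU ball \cite{ryu}, whenever that sphere is built from the same reference solution.
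 In RRPB, the accuracy of the reference is taken from its duality gap, as proposed in \cite{ytk}.
\end{theorem}
\noindent
The definitions and the proof are in Appendix~\ref{app:relation}.
Since $\cB_{\rm lin}$ lies in the semi-definite cone, the comparison also covers these spheres combined with the semi-definite constraint or a linear relaxation of it.
The spheres below enclose $\cB$ and can be tested alongside the earlier ones, so no screened triplet need be lost.

\subsubsection{Curved Gradient Bound (CGB)}
For $\gamma>0$, define the \emph{certified curvature} and its reach by
\[
 \kappa=\frac{s}{4\gamma},\qquad r_0=\frac{\gamma}{2h},
\]
so that $\varphi(\rho)=\kappa\rho^2$ for $\rho\le r_0$.

\begin{theorem}[CGB]\label{thm:CGB}
 \textup{(a)} Let $\gamma>0$ and $\mu=\lambda+\kappa>0$. Set
 \[
  \bQ=\bM-\frac{\bG}{2\mu},\qquad r^2=\frac{2E}{\mu}+\frac{\nF{\bG}^2}{4\mu^2}-\nF{\bQ_-}^2 .
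 \]
 If $2r<r_0$, then $\nF{\bM^\star-\bQ_+}\le r$.

 \textup{(b)} Let $\gamma=0$, and let $\bGam\succeq\bO$ satisfy $\nF{\bG-\bGam}<s/(8h)$. Then
 \[
  \nF{\bM^\star-\bM}\le\frac{2E+\ip{\bGam}{\bM}}{s/(8h)-\nF{\bG-\bGam}} .
 \]
\end{theorem}
\begin{proof}
 With $\bD=\bM^\star-\bM$ and $\rho=\nF{\bD}$, Theorem~\ref{thm:CB} gives
 \begin{equation}\label{eq:weak}
  \lambda\rho^2+\varphi(\rho)+\ip{\bG}{\bD}\le2E .
 \end{equation}
 (a) Let $\mathcal K=\{\bX\succeq\bO\mid\mu\nF{\bX-\bM}^2+\ip{\bG}{\bX-\bM}\le2E\}$, which contains $\bM$.
 For $\bX\succeq\bO$ we have $\nF{\bX-\bQ}^2\ge\nF{\bX-\bQ_+}^2+\nF{\bQ_-}^2$; this is the projection step of \cite{ytk}.
 Completing the square therefore places $\mathcal K$ in the stated sphere.
 Suppose $\rho>r_0$ and put $\tau=r_0/\rho$.
 Since $\varphi(\tau\rho)\le\tau\varphi(\rho)$, inequality \eqref{eq:weak} also holds for $\tau\bD$, so $\bM+\tau\bD\in\mathcal K$.
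 This forces $r_0\le2r$, a contradiction.
 Thus $\rho\le r_0$, and \eqref{eq:weak} says that $\bM^\star\in\mathcal K$.

 (b) In \eqref{eq:weak}, use $\varphi(\rho)=s\rho/(8h)$ and $-\ip{\bG}{\bD}\le\nF{\bG-\bGam}\,\rho+\ip{\bGam}{\bM}$.
\end{proof}
\noindent
For $E=0$, part (a) is the PGB of \cite{ytk} with $\lambda+\kappa$ in place of $\lambda$ in the denominators.

\subsubsection{Curved Duality Gap Bound (CDB)}
\begin{theorem}[CDB]\label{thm:CDB}
 Let $\lambda,s>0$, $\bGam\succeq\bO$ and $g=P_\lambda(\bM)-D_\lambda(\bal,\bGam)$. Then
 \[
  \nF{\bM^\star-\bM}^2\le\frac{4g}{\lambda+2\kappa}\quad\text{if }\gamma>0\text{ and }g\le\frac{\gamma s}{32h^2},
  \qquad
  \nF{\bM^\star-\bM}\le\frac{16hg}{s}\quad\text{if }\gamma=0 .
 \]
\end{theorem}
\begin{proof}
 Let $\bR=\bM-\bM_\lambda(\bal,\bGam)$. Expanding the definitions gives
 \begin{equation}\label{eq:gap}
  \bG=\lambda\bR+\bGam,\qquad g=E+\ip{\bGam}{\bM}+\frac\lambda2\nF{\bR}^2 .
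 \end{equation}
 Hence $-\ip{\bG}{\bD}\le\ip{\bGam}{\bM}+\frac\lambda2\nF{\bR}^2+\frac\lambda2\rho^2$, and \eqref{eq:weak} yields
 $\frac\lambda2\rho^2+\varphi(\rho)\le2g$.
 This settles $\gamma=0$.
 For $\gamma>0$, the case $\rho>r_0$ would give $\rho\le16hg/s\le r_0$. So $\varphi(\rho)=\kappa\rho^2$, and the claim follows.
\end{proof}

\subsubsection{Curved Path Bound (CPB)}
\begin{theorem}[CPB]\label{thm:CPB}
 Let $\gamma>0$, and take as reference the optimal solution $(\bM_0,\bal_0)$ for $\lambda_0>0$.
 Let $\lambda\ge0$ with $\lambda+\kappa>0$. Then
 \[
  \Bigl\|\bM^\star-\Bigl(1+\frac{\lambda_0-\lambda}{2(\lambda+\kappa)}\Bigr)\bM_0\Bigr\|_F
  \le r_{\rm CPB}\coloneqq\frac{|\lambda_0-\lambda|}{2(\lambda+\kappa)}\nF{\bM_0},
 \]
 provided that $2r_{\rm CPB}<r_0$.
\end{theorem}
\begin{proof}
 By \eqref{eq:kkt}, $E=0$, $\bG=(\lambda-\lambda_0)\bM_0+\bGam_0$ and $\bM_0\bGam_0=\bO$.
 In Theorem~\ref{thm:CGB}(a), the coefficient of $\bM_0$ in $\bQ$ is positive.
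 So $\bQ_+$ is the stated center, $\bQ_-=-\bGam_0/(2\mu)$, and $r=r_{\rm CPB}$.
\end{proof}
\noindent
If the solution for $\lambda_0$ is only approximate, Theorem~\ref{thm:CGB} applies to it directly.
Any gain over \eqref{eq:rpb} by a sphere containing $\bM_0$ has to depend on the data.
Indeed, if all triplets are in $\cL^\star$ for both parameters, then $\bM^\star=(\lambda_0/\lambda)\bM_0$, whose distance from $\bM_0$ is twice \eqref{eq:rpb}.

\subsection{Computational Cost}
The scatter matrix of a pair costs $O(d^2|I_{jl}|)$.
It is singular unless $|I_{jl}|>d$, so its $O(d^3)$ eigenvalue computation is needed only when it fits in the same budget.
Thus $s$ costs $O(|\cT|+d^2|\cW|+d^3)$.
In the accounting of \cite{ytk}, one projected gradient step costs $O(d^2|\cT|+d^3)$, so the order of cost is unchanged.
Moreover, $s$ does not depend on $\lambda$ and is computed once per reference.

The certificate is designed for dense sets of triplets.
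If no pair has more than $d$ anchors, as can happen with nearest neighbor triplets, then $s=0$ and $\cB=\cB_{\rm lin}$.
Our bounds remain valid for any $s\ge0$ satisfying the inequality of Theorem~\ref{thm:cert}, and the best such value costs $O(d^4|\cW|+d^6)$.

\section{Range Based Extension of Triplet Screening}

Solving the sphere rule for $\lambda$, as in \cite{ytk}, gives an interval on which a triplet needs no further test.

\begin{theorem}[Range Based Extension of CPB]\label{thm:range}
 In the setting of Theorem~\ref{thm:CPB}, let $\kappa>0$ and $\bM_0\ne\bO$.
 For a triplet with $m=m_t(\bM_0)\notin[1-\gamma,1]$, let $q_t=\min\{r_0/\nF{\bM_0},\,q'_t\}$, where
 \[
  q'_t=\frac{2(m-1)}{\nF{\bH_t}\nF{\bM_0}-m}\ \text{ if }m>1,\qquad
  q'_t=\frac{2(1-\gamma-m)}{\nF{\bH_t}\nF{\bM_0}+m}\ \text{ if }m<1-\gamma ,
 \]
 and a zero denominator gives $+\infty$.
 Then $t$ stays in $\cR^\star$, respectively $\cL^\star$, for all $\lambda\in[0,\lambda_0]$ with
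 \[
  \lambda>\frac{\lambda_0-\kappa q_t}{1+q_t}.
 \]
\end{theorem}
\begin{proof}
 The condition says that $q=(\lambda_0-\lambda)/(\lambda+\kappa)$ is less than $q_t$.
 CPB has center $(1+q/2)\bM_0$ and radius $q\nF{\bM_0}/2$.
 It is valid since $q<r_0/\nF{\bM_0}$, and \eqref{eq:rule} holds since $q<q_t'$.
\end{proof}
\noindent
With an exact reference, the lower endpoint in \cite{ytk} is $\lambda_0/(1+q'_t)$, which is positive unless $\bH_t$ is a multiple of $\bM_0$.
Here a triplet with $\kappa q_t>\lambda_0$ is settled for the whole remaining path.

\section{Performance Evaluation}\label{sec:perf}

We evaluate the bounds by proof, on random data; no numerical experiments are reported.
Let $d\ge2$ and let $\cT$ contain all triplets.
There are at least two classes, each of a fixed size at least $\beta n$.
The instances are independent, and identically distributed within each class.
We assume that, for every class and all orthonormal $\bu,\bu'$,
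\begin{itemize}
 \item $\bu^\top\bx$ has a density bounded by $K$;
 \item $(\bu^\top\bx,\bu'^\top\bx)$ has density at least $\psi(\|\bm z\|)$ at $\bm z\in\RR^2$, for a positive nonincreasing function $\psi$.
\end{itemize}
This covers $\bx=\bm w+\bm\xi$, where $\bm\xi$ is independent standard Gaussian noise and $\bm w$ has any class-dependent law with $\mathbb E(\bu^\top\bm w)^2\le B^2$ for all unit $\bu$.
Each planar projection of $\bm w$ then has norm at most $2B$ with probability at least $\frac12$, so $\psi$ depends only on $B$.

Fix $\theta>0$. Call $\bM$ \emph{admissible} if
\[
 \nF{\bM}\ge\theta\qquad\text{and}\qquad\sum_t\max\{0,-m_t(\bM)\}\le n^3 .
\]
The second condition holds whenever $P_\lambda(\bM)\le P_\lambda(\bO)$, because $\ell(x)\ge\max\{0,-x\}$.
An optimal solution is therefore admissible as soon as its norm is at least $\theta$.

From now on, $c$ and $C$ are positive constants that depend only on $\beta,K,\psi,\theta$ and may change between occurrences.
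In hypotheses, $c$ is sufficiently small and $C$ sufficiently large. We assume $n\ge Cd$ and put
\[
 \nu=\frac dn\log\frac{en}{d}.
\]
The next three theorems hold simultaneously, for all parameter values, on one event of probability at least $1-1/n$.

\subsection{Size of the Curvature}
\begin{theorem}[Curvature]\label{thm:kappa}
 Let $C\nu\le\gamma\le1$. For every admissible $\bM$, the choice $\alpha_t=-\ell'(m_t(\bM))$ gives $\kappa\ge cn^3$.
\end{theorem}
\noindent
The proof is in Appendix~\ref{app:kappa}.
For fixed $\gamma$, the requirement $n\ge Cd$ has the right order.
If $n\le d$, some unit $\bu$ is orthogonal to all differences of instances, and the loss is constant in the direction $\bu\bu^\top$.

\subsection{Comparing Bounds}
\begin{theorem}[Smoothed hinge loss]\label{thm:smooth}
 Let $C\nu\le\gamma\le\frac12$ and $0\le\lambda<\lambda_0\le n^3$, with $\lambda_0-\lambda\le c\gamma n^3/h$.
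 Take as reference the optimum $\bM_0$ for $\lambda_0$, and assume $\nF{\bM_0}\ge\theta$. Then CPB is valid, and:
 \begin{enumerate}
  \item[\textup{(a)}] $\displaystyle r_{\rm CPB}\le C\,\frac{\lambda_0-\lambda}{n^3}$ and $\displaystyle r_{\rm CPB}\le C\log(e/\gamma)\,\nF{\bM^\star-\bM_0}$.
  \item[\textup{(b)}] The sphere rule with CPB identifies all but $C\bigl(dn^2+h(\lambda_0-\lambda)\bigr)\log n$ removable triplets.
  \item[\textup{(c)}] If $\lambda\le0.9\lambda_0$, screening with any region that contains $\cB_{\rm lin}$ misses at least $cn^3$ removable triplets.
 \end{enumerate}
\end{theorem}
\noindent
The proof is in Appendix~\ref{app:smooth}.
By (a), for fixed $\gamma$, no safe sphere containing the reference beats CPB by more than a constant factor.
The radius \eqref{eq:rpb} is larger by a factor of at least $cn^3/\lambda$.
Part (c) applies to every sphere in Theorem~\ref{thm:relation}, and $0.9$ is the default step ratio in the experiments of \cite{ytk}.

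For the hinge loss, an exact dual solution may have a very small core.
We therefore take the reference from a smoothed problem, in the sense of Nesterov \cite{nesterov}.
The resulting sphere is safe for the hinge problem itself.

\begin{theorem}[Hinge loss]\label{thm:hinge}
 There is a constant $C_1$ with the following property.
 Let $\lambda_0>0$ and $w=C_1(\nu+h\lambda_0/n^3)\le\frac12$.
 Let $(\bM,\bal,\bGam)$ be optimal for $\lambda_0$ and smoothing parameter $w$, with $\nF{\bM}\ge\theta$.
 For $\gamma=0$, Theorem~\ref{thm:CGB}\textup{(b)} then gives one sphere that is valid for all $\lambda\in[0,\lambda_0]$ and leaves at most
 \[
  Ch^2\,(dn^2+h\lambda_0)\log^3n
 \]
 triplets unscreened in total.
 For $\lambda\le0.9\lambda_0$, any region containing $\cB_{\rm lin}$ leaves at least $cn^3$.
 This lower bound also holds if the reference is the hinge optimum for $\lambda_0$, when its norm is at least $\theta$.
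\end{theorem}
\noindent
The proof is in Appendix~\ref{app:hinge}.

\subsection{Gaussian Classes}
The remaining hypotheses can be verified in a standard model.

\begin{theorem}[Gaussian classes]\label{thm:gauss}
 Consider two classes of size $n/2$ with laws $N(\pm b\bu/2,\bm I)$, where $\|\bu\|=1$ and $b>0$.
 There are $\theta,C>0$, depending only on $b$, such that for $n\ge Cd$ the following holds with probability at least $1-C/n$.
 We have $h\le C(d+\log n)$, and $\nF{\bM^\star}\ge\theta$ for all $\lambda\in[0,n^3]$ and $\gamma\in[0,\frac12]$.
\end{theorem}
\noindent
The proof is in Appendix~\ref{app:gauss}.
In this model, for $\lambda_0\le n^2$ and $0<\lambda\le0.9\lambda_0$, the comparison is as follows.
In the first two rows $\gamma\in(0,\frac12]$ is fixed, and the constants may depend on it.
The last row assumes $n\ge Cd^3\log^5n$.
\begin{center}
\begin{tabular}{l||c|c}
 & Spheres of \cite{ytk,ryu} & This paper\\ \hline
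 Radius (smoothed hinge) & $\Omega((\lambda_0-\lambda)/\lambda)$ & $\Theta((\lambda_0-\lambda)/n^3)$\\
 Removable triplets missed (smoothed hinge) & $\Omega(n^3)$ & $\tilde O(dn^2)$\\
 Triplets left (hinge) & $\Omega(n^3)$ & $\tilde O(d^3n^2)$
\end{tabular}
\end{center}

\section{Summary}
The triplet loss has curvature of its own, and one pass over the triplets certifies it.
The resulting safe region lies inside the earlier spheres for every dataset and does not need regularization.
For overlapping classes and $n\ge Cd$, the certified curvature is of order at least $n^3$, and for fixed smoothing the path radius has the optimal order.
We have not optimized the constants, and we do not know whether the counts of unscreened triplets are sharp.

\appendix

\section{Proof of Theorem \ref{thm:relation} (Relationship Between CB and Earlier Bounds)}\label{app:relation}
Let $\bX\in\cB_{\rm lin}$ and $\bD=\bX-\bM$.

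\paragraph{(GB and PGB)}
Here $\bG$ is a subgradient and $E=0$.
Completing the square gives $\nF{\bX-\bQ}\le\nF{\bG}/(2\lambda)$ for $\bQ=\bM-\bG/(2\lambda)$, which is GB.
Since $\bX\succeq\bO$, we also get $\nF{\bX-\bQ_+}^2\le\nF{\bG}^2/(4\lambda^2)-\nF{\bQ_-}^2$, which is PGB.

\paragraph{(RYU, DGB and CDGB)}
By \eqref{eq:gap} and $\ip{\bGam}{\bX}\ge0$, we have $\lambda\nF{\bD}^2+\lambda\ip{\bR}{\bD}\le g-\frac\lambda2\nF{\bR}^2$. Equivalently,
\[
 \nF{\bX-\bM}^2+\nF{\bX-\bM_\lambda(\bal,\bGam)}^2\le2g/\lambda .
\]
This is the ball with center $(\bM+\bM_\lambda(\bal,\bGam))/2$ and squared radius $g/\lambda-\nF{\bR}^2/4$.
It is the RYU ball \cite[Theorem 4.1]{ryu}, with our primal problem in the role of their dual.
Dropping the second term on the left gives DGB.
If $\bM=\bM_\lambda(\bal,\bGam)$, it gives $\nF{\bX-\bM}^2\le g/\lambda$, which is CDGB.

\paragraph{(RPB and RRPB)}
Write the duality gap of the reference at $\lambda_0$ as $\lambda_0\epsilon^2/2$. Put
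\[
 k=\lambda_0/\lambda,\qquad \bm Z=(k-1)\bM/2,\qquad y=\nF{\bD-\bm Z},\qquad z=\nF{\bm Z}.
\]
RRPB is the statement $y\le z+\max\{1,k\}\epsilon$, and RPB is its case $\epsilon=0$.
Let $\bR_0=\bM-\bM_{\lambda_0}(\bal,\bGam)$. Then $\bG=(\lambda-\lambda_0)\bM+\lambda_0\bR_0+\bGam$.
Identity \eqref{eq:gap} at $\lambda_0$ gives $E+\ip{\bGam}{\bM}=\frac{\lambda_0}2(\epsilon^2-\nF{\bR_0}^2)$, so $\nF{\bR_0}\le\epsilon$.
As $\nF{\bD}\le y+z$, membership in $\cB_{\rm lin}$ implies
\[
 y^2-z^2\le k\Bigl(\nF{\bR_0}(y+z)+\tfrac12\bigl(\epsilon^2-\nF{\bR_0}^2\bigr)\Bigr).
\]
If $y+z\le\epsilon$, there is nothing to prove.
Otherwise the right side increases with $\nF{\bR_0}\in[0,\epsilon]$ and is at most $k\epsilon(y+z)$, so $y-z\le k\epsilon$. \qed

\section{Proof of Theorem \ref{thm:kappa} (Curvature)}\label{app:kappa}

\subsection{The Random Event}
We use the relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{bbl}.
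Let $\pi_N$ be the empirical measure of $N$ independent samples from $\pi$, and consider a class of sets with shatter coefficient $\mathbb S$.
Put $\chi=(\log\mathbb S(2N)+\log(4/\delta))/N$. Each of the statements
\[
 \pi(S)-\pi_N(S)\le2\sqrt{\chi\,\pi(S)}\ \text{ for all }S,\qquad
 \pi_N(S)-\pi(S)\le2\sqrt{\chi\,\pi_N(S)}\ \text{ for all }S
\]
has probability at least $1-\delta$.
Together they give $\pi(S)/2-2\chi\le\pi_N(S)\le2\pi(S)+4\chi$.

Apply this within each class to intersections of at most four closed halfspaces, with $\delta=\beta/(2n)$.
Sauer's lemma gives $\mathbb S(2N)\le(2eN/(d+1))^{4(d+1)}$.
Since $n\nu\ge\log(en)$, we have $\chi\le C\nu$.
There are at most $1/\beta$ classes, so with probability at least $1-1/n$:
\begin{description}
 \item[(U)] Every slab of width $\tau$ contains at most $Cn(\tau+\nu)$ instances.
 \item[(L)] For all $R$, all orthonormal $\bu,\bu'$ and all closed intervals $J,J'\subseteq[-R,R]$ with $|J'|=1$, each class has at least $\frac\beta2\psi(2R)\,n|J|-Cn\nu$ instances with $(\bu^\top\bx,\bu'^\top\bx)\in J\times J'$.
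\end{description}
The proofs of Theorems~\ref{thm:kappa}--\ref{thm:hinge} use only (U) and (L).
The assumption $n\ge Cd$ makes $\nu$ smaller than any constant required below.

\subsection{Counting Triplets by Margin}
For a symmetric $\bM$, put
\[
 \ba_{jl}=2\bM\bv_{jl},\qquad b_{jl}=\bx_l^\top\bM\bx_l-\bx_j^\top\bM\bx_j,\qquad f_{jl}(\bx)=\ba_{jl}^\top\bx+b_{jl}.
\]
By \eqref{eq:affine}, an anchor $i\ne j$ in the class of $j$ has margin $f_{jl}(\bx_i)$, and an anchor $i\ne l$ in the class of $l$ has margin $-f_{jl}(\bx_i)$.
For a closed interval $I$, write $\cT(\bM,I)=\{t\mid m_t(\bM)\in I\}$.

\begin{lemma}\label{lem:slope}
 For $\bM\ne\bO$ and $\tau>0$, at most $Cn^2(\tau/\nF{\bM}+\nu)$ pairs have $\|\ba_{jl}\|\le\tau$.
\end{lemma}
\begin{proof}
 Let $\bm\zeta$ be a standard Gaussian vector and $Z=\|\bM\bm\zeta\|^2$.
 Then $\mathbb EZ=\nF{\bM}^2$ and $\mathbb EZ^2\le3(\mathbb EZ)^2$.
 By the Paley--Zygmund inequality, $\|\bM\bm\zeta\|\ge\nF{\bM}/2$ with probability at least $3/16$.
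 For a pair being counted, Chebyshev's inequality shows that $|\bm\zeta^\top\ba_{jl}|>4\tau$ has probability at most $1/16$.
 Hence some $\bm\zeta$ with $\|\bM\bm\zeta\|\ge\nF{\bM}/2$ satisfies $|(\bM\bm\zeta)^\top(\bx_j-\bx_l)|\le2\tau$ for at least one eighth of these pairs.
 For each $l$, this confines $\bx_j$ to a slab of width at most $8\tau/\nF{\bM}$. Apply (U).
\end{proof}

\begin{lemma}\label{lem:upper}
 Let $\nF{\bM}\ge\theta$ and $|I|=\tau$. Then
 \[
  |\cT(\bM,I)|\le Cn^3\bigl(\nu+\tau\log(e/\tau)\bigr)\quad(0<\tau\le1),\qquad
  |\cT(\bM,I)|\le Cn^3(\nu+\tau\log n)\quad(\tau\ge0).
 \]
\end{lemma}
\begin{proof}
 By (U), a pair contributes at most $Cn(\nu+\min\{1,\tau/\|\ba_{jl}\|\})$ triplets, where the minimum is $1$ if $\ba_{jl}=\bm0$.
 For $0<\tau\le1$, Lemma~\ref{lem:slope} gives
 \[
  \sum_{\{j,l\}}\min\Bigl\{1,\frac{\tau}{\|\ba_{jl}\|}\Bigr\}
  =\int_0^1\#\bigl\{\{j,l\}:\|\ba_{jl}\|<\tau/y\bigr\}\,dy
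  \le n^2\tau+Cn^2\int_\tau^1\Bigl(\frac\tau y+\nu\Bigr)dy .
 \]
 This proves the first bound.
 The second follows from it for $1/n\le\tau\le1$, by enlarging $I$ to length $1/n$ for smaller $\tau$, and is trivial for $\tau>1$.
\end{proof}

\begin{lemma}\label{lem:lower}
 Let $\bM$ be admissible. Then $\nF{\bM}\le C$.
 For every closed interval $I\subseteq[\frac14,1]$ of length $w\ge C\nu$,
 \[
  |\cT(\bM,I)|\ge cwn^3\qquad\text{and}\qquad s(\cT(\bM,I))\ge cwn^3 .
 \]
\end{lemma}
\begin{proof}
 Fix two classes $A$ and $B$, and consider pairs $(j,l)\in A\times B$.
 For one such pair we drop the subscripts and write $\ba=\|\ba\|\bu$ with $\|\bu\|=1$.

 \emph{Step 1: most pairs have bounded coefficients.}
 If $b\ge0$, then (L) provides $cn$ anchors in $B\setminus\{l\}$ with $\bu^\top\bx_i\ge1$.
 If $b<0$, it provides $cn$ anchors in $A\setminus\{j\}$ with $\bu^\top\bx_i\le-1$.
 In both cases their margins are at most $-(\|\ba\|+|b|)$.
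 Different pairs give different triplets, so admissibility implies
 \[
  \sum_{A\times B}\bigl(\|\ba_{jl}\|+|b_{jl}|\bigr)\le Cn^2 .
 \]
 Thus, for a constant $R$, at least three quarters of the pairs have $\|\ba\|+|b|\le R$.
 Lemma~\ref{lem:slope} with $\tau=R$ gives $\frac34\beta^2\le C(R/\nF{\bM}+\nu)$, and hence $\nF{\bM}\le C$.
 The same lemma with a small constant $\tau=c_0$ shows that at most one quarter of the pairs have $\|\ba\|\le c_0$.
 So at least $\beta^2n^2/2$ pairs are \emph{good}, meaning that $c_0\le\|\ba\|\le R$ and $|b|\le R$.

 \emph{Step 2: a good pair has $\sigma_{jl}\ge cwn$.}
 Let
 \[
  J_A=\{z\mid\|\ba\|z+b\in I\},\qquad J_B=\{z\mid-\|\ba\|z-b\in I\}.
 \]
 These intervals lie in $[-C,C]$ and have length at least $w/R$.
 Given a unit vector $\bm e$, choose a unit $\bu'\perp\bu$ with $\bm e\in\mathrm{span}(\bu,\bu')$, and use the coordinates $(\bu^\top\bx,\bu'^\top\bx)$.
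 Consider three disjoint groups of anchors:
 \[
  A\setminus\{j\}\text{ in }J_A\times[1,2],\qquad
  A\setminus\{j\}\text{ in }J_A\times[-2,-1],\qquad
  B\setminus\{l\}\text{ in }J_B\times[-2,-1].
 \]
 All of them belong to $I_{jl}$ for $\cW=\cT(\bM,I)$.
 By (L) and $w\ge C\nu$, each group has at least $cwn$ members.
 Summing over good pairs already gives $|\cT(\bM,I)|\ge cwn^3$.

 Take one point $\bm p_k=(z_k,z_k')$ from the $k$th group, $k=1,2,3$.
 Since $I\subseteq[\frac14,1]$, we have $z_2-z_3\ge1/(2\|\ba\|)$ and $|z_1-z_2|\le3/(4\|\ba\|)$.
 Also $z_1'-z_2'\ge2$ and $|z_3'-z_2'|\le1$. Therefore
 \[
  \det(\bm p_1-\bm p_2,\ \bm p_3-\bm p_2)\ge\frac1{\|\ba\|}-\frac3{4\|\ba\|}\ge\frac1{4R}.
 \]
 This $2\times2$ matrix has entries bounded by $C$, so its smallest singular value is at least $c$.
 Hence two of the three values of $\bm e^\top\bx$ differ by at least $c$, and their squared deviations from $\bm e^\top\bar\bx_{jl}$ add up to at least a positive constant.
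 There are $cwn$ disjoint triples of this kind, so $\sum_{i\in I_{jl}}(\bm e^\top(\bx_i-\bar\bx_{jl}))^2\ge cwn$.
 As $\bm e$ was arbitrary, $\sigma_{jl}\ge cwn$.

 \emph{Step 3: good pairs cover every direction.}
 For a unit vector $\bm e$, (U) shows that at most $Cn^2(\eta+\nu)$ pairs have $|\bm e^\top\bv_{jl}|\le\eta$.
 For a small constant $\eta$, this is at most $\beta^2n^2/4$.
 The remaining good pairs give $\sum\sigma_{jl}(\bm e^\top\bv_{jl})^2\ge(\beta^2n^2/4)\cdot cwn\cdot\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kappa}]
 The core is $\cT(\bM,I)$ for $I=[1-\frac{3\gamma}4,1-\frac\gamma4]\subseteq[\frac14,1]$.
 Lemma~\ref{lem:lower} gives $s\ge c\gamma n^3$, and $\kappa=s/(4\gamma)$.
\end{proof}

\section{Proof of Theorem \ref{thm:smooth} (Smoothed Hinge Loss)}\label{app:smooth}
The matrix $\bM_0$ is admissible, so $\kappa\ge cn^3$ and $\nF{\bM_0}\le C$.
Hence $r=r_{\rm CPB}\le C(\lambda_0-\lambda)/n^3$.
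By the hypothesis on $\lambda_0-\lambda$, we may assume $2rh<\gamma/40$.
In particular, CPB is valid.
Its sphere contains both $\bM_0$ and $\bM^\star$.
Recall that $\bG=\nabla P_\lambda(\bM_0)=(\lambda-\lambda_0)\bM_0+\bGam_0$, with $\ip{\bGam_0}{\bM_0}=0$.

\paragraph{(a)}
Let $f(\tau)=P_\lambda((1+\tau)\bM_0)$ for $\tau\in[0,1]$.
Then $f'(0)=-(\lambda_0-\lambda)\nF{\bM_0}^2$, and $f'$ is continuous and piecewise linear.
Away from its breakpoints,
\[
 f''(\tau)=\lambda\nF{\bM_0}^2+\frac1\gamma\sum_{t:\ (1+\tau)m_t(\bM_0)\in[1-\gamma,1]}m_t(\bM_0)^2 .
\]
The margins in this sum lie in a subinterval of $[0,1]$ of length at most $\gamma$.
Lemma~\ref{lem:upper} and $\gamma\ge C\nu$ give $f''\le\Lambda\coloneqq Cn^3\log(e/\gamma)$.
Enlarging $C$ ensures that $\tau_0=|f'(0)|/\Lambda\le1$.
Using the optimality of $\bM^\star$, then convexity and $\ip{\bGam_0}{\bM^\star}\ge0$, we obtain
\[
 \frac{(\lambda_0-\lambda)^2\nF{\bM_0}^4}{2\Lambda}\le f(0)-f(\tau_0)
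 \le P_\lambda(\bM_0)-P_\lambda(\bM^\star)
 \le(\lambda_0-\lambda)\nF{\bM_0}\nF{\bM^\star-\bM_0}.
\]
So $\nF{\bM^\star-\bM_0}\ge\theta^3(\lambda_0-\lambda)/(2\Lambda)\ge cr/\log(e/\gamma)$.

\paragraph{(b)}
On the sphere, the values of $m_t$ form an interval of length at most $2rh$ that contains $m_t(\bM_0)$ and $m_t(\bM^\star)$.
If a removable triplet is missed, this interval contains $1$ or $1-\gamma$.
So $m_t(\bM_0)$ is within $2rh$ of one of these two numbers.
By Lemma~\ref{lem:upper}, there are at most $Cn^3(\nu+rh\log n)$ such triplets, which gives the stated bound.

\paragraph{(c)}
For $\tau\ge0$ and $\bX=(1+\tau)\bM_0$,
\begin{equation}\label{eq:segment}
 \lambda\nF{\bX-\bM_0}^2+\ip{\bG}{\bX-\bM_0}=\tau\bigl((1+\tau)\lambda-\lambda_0\bigr)\nF{\bM_0}^2 .
\end{equation}
Hence $\cB_{\rm lin}$ contains $(1+\tau)\bM_0$ whenever $(1+\tau)\lambda\le\lambda_0$.
In particular, it contains $\bM_0$ and $\frac{10}9\bM_0$.
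Let $I=[0.9(1-\gamma),\,0.95(1-\gamma)]$, an interval in $[\frac14,1]$ of length at least $1/40$.
A triplet in $\cT(\bM_0,I)$ has margin below $1-\gamma$ at $\bM_0$ and at least $1-\gamma$ at $\frac{10}9\bM_0$, so it is not screened.
It is removable, because $m_t(\bM^\star)\le0.95(1-\gamma)+2rh<1-\gamma$.
By Lemma~\ref{lem:lower}, there are at least $cn^3$ such triplets. \qed

\section{Proof of Theorem \ref{thm:hinge} (Hinge Loss)}\label{app:hinge}
The matrix $\bM$ is admissible, and the core is $\cT(\bM,[1-\frac{3w}4,1-\frac w4])$.
For large $C_1$, Lemma~\ref{lem:lower} gives $s\ge cwn^3\ge cC_1h\lambda_0$ and $\nF{\bM}\le C$.
Some margin is at least $\frac14$, so also $h\ge c$.
By \eqref{eq:kkt} for the smoothed problem, $\ip{\bGam}{\bM}=0$ and $\bG-\bGam=(\lambda-\lambda_0)\bM$.
Thus, for large $C_1$ and all $\lambda\in[0,\lambda_0]$,
\[
 \nF{\bG-\bGam}\le C\lambda_0\le s/(16h).
\]
For the hinge loss, $F_t(m_t(\bM))$ vanishes unless $m_t(\bM)\in[1-w,1]$, and then it is at most $w$.
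Lemma~\ref{lem:upper} gives $E\le Cw^2n^3\log n$.
By Theorem~\ref{thm:CGB}(b),
\[
 \nF{\bM^\star-\bM}\le r\coloneqq32hE/s\le Chw\log n ,
\]
and $r$ does not depend on $\lambda$.
An unscreened triplet has $|m_t(\bM)-1|\le rh$.
By Lemma~\ref{lem:upper}, their number is at most
\[
 Cn^3(\nu+h^2w\log^2n)\le Ch^2(dn^2+h\lambda_0)\log^3n .
\]

Finally, \eqref{eq:segment} holds with either of the two references in place of $\bM_0$, and $E\ge0$.
So $\cB_{\rm lin}$ contains the reference and $\frac{10}9$ times the reference.
No triplet whose margin at the reference lies in $[0.9,0.95]$ is screened, and Lemma~\ref{lem:lower} provides $cn^3$ of them. \qed

\section{Proof of Theorem \ref{thm:gauss} (Gaussian Classes)}\label{app:gauss}
Here the constants depend only on $b$.
Let $A,B$ be the classes, and let $\bm\delta\sim N(b\bu,\frac4n\bm I)$ be the difference of their sample means.
With probability at least $1-C/n$,
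\[
 \bu^\top\bm\delta\ge b/2,\qquad\|\bm\delta\|\le C,\qquad\sum_i(\bu^\top\bx_i)^4\le Cn,\qquad\max_i\|\bx_i\|^2\le C(d+\log n).
\]
The first three bounds follow from Chebyshev's inequality and $d\le n$.
The last follows from the chi-squared tail bound and a union bound, and it gives the estimate for $h$.

Summing \eqref{eq:affine} over the anchors of each pair, and then over the pairs, gives
\[
 \sum_tm_t(\bX)=\frac{n^3}4\,\bm\delta^\top\bX\bm\delta-2\sum_{A\times B}\bv_{jl}^\top\bX\bv_{jl}.
\]
So $\sum_tm_t(\bX)\le Cn^3\nF{\bX}$ for $\bX\succeq\bO$, and $\sum_tm_t(\bu\bu^\top)\ge b^2n^3/16-Cn^2\ge cn^3$.
The fourth moment bound also gives $\sum_tm_t(\bu\bu^\top)^2\le Cn^3$.

For $\gamma\le\frac12$, we have $0\le\ell(x)-\ell(0)+x\le\max\{0,x-\frac12\}\le x^2$.
Hence, for $\lambda\le n^3$ and $\tau\ge0$,
\[
 P_\lambda(\bO)-Cn^3\nF{\bM^\star}\le P_\lambda(\bM^\star)\le P_\lambda(\tau\bu\bu^\top)\le P_\lambda(\bO)-c\tau n^3+C\tau^2n^3 .
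\]
Taking $\tau$ to be a small constant shows that $\nF{\bM^\star}\ge\theta$ for some $\theta>0$ depending only on $b$. \qed

\end{document}
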